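# Bounded and Instance-Optimal Regret for Online Bid Optimisation in Budget-Limited Sponsored Search Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser with budget $B$ takes part in $T$ second-price auctions and wants to win as many as possible. Prices are drawn independently from an unknown distribution on $\{1,\dots,C\}$, and she sees a price only when she pays it. Tran-Thanh *et al.* [13] gave an $O(\sqrt T)$ regret bound for this problem, with a distribution-dependent constant. We show that the regret need not grow with $T$ at all. Our algorithm, FadingMidpoint, has regret $O(\min\{1/p_{\min},\sqrt T\})$ for every budget, where $p_{\min}$ is the smallest positive price probability. This holds even against a bidder who knows all the prices in advance. More precisely, we bound the regret by an explicit function of the distribution, the budget and the horizon, and we prove matching lower bounds. The upper and lower bounds differ only by a factor polynomial in $C$, with no logarithms of $T$. Finally, we extend the $O(1/p_{\min})$ bound to campaigns with many keywords and several overlapping budgets.

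## 1 Introduction

An advertiser in a sponsored search market usually fixes a budget for a period and leaves the bidding to an autonomous agent. The agent has to pace its spending without knowing what clicks will cost. Its observations are also censored: a lost auction shows only that the market price exceeded the bid. The only way to learn about high prices is to pay them.

Amin *et al.* [1] modelled this problem with independent, identically distributed integer prices, and evaluated two algorithms, GPL and LuekerLearn, on real data. Tran-Thanh *et al.* [13] then studied variants of both. Their main results (Theorems 4 and 5 of [13]) are regret bounds of order $\sqrt T$, with an unspecified constant that depends on the price distribution.

Since then, it has become clear that finite-type allocation problems admit *bounded* regret if every request is observed, including the rejected ones [7, 8, 16]. Censoring obstructs these methods. An agent that overestimates the frequency of some price may stop bidding that price, and so never discover its error. The usual remedy is to revisit abandoned bids about $\ln T$ times, which already rules out bounded regret.

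We resolve this difficulty by letting the agent's budget surplus decide when an abandoned bid is revisited. Treating $C$ as fixed, as in [13], our contributions are the following:

- We propose FadingMidpoint, which has no tuning parameters and takes $O(C)$ time per auction. Its regret is bounded uniformly over all budgets and horizons. No non-degeneracy assumption is needed.
- We identify the order of the regret against the hindsight optimum for each distribution, budget and horizon, in a local minimax sense. For every distribution, the worst-case regret of FadingMidpoint is also of the same order as that of the best policy that knows the distribution. Against the benchmark of [13], the minimax regret is $\Theta(\min\{1/p_{\min},\sqrt T\})$.
- We obtain regret $O(1/p_{\min})$ with many keywords and several budgets, still under censoring.

Section 2 discusses earlier work, and Section 3 sets up the model. The algorithms are given in Section 4 and their guarantees in Section 5. Section 6 concludes. All proofs are in the appendices.

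## 2 Related Work

The closest papers are [1] and [13], whose model we keep. Dual mirror descent also attains $O(\sqrt T)$ regret from payments alone, in a more general setting [4]. The problem can alternatively be treated as a bandit problem with knapsack constraints. For these, Flajolet and Jaillet [6] and Li, Sun and Ye [9] prove instance-dependent bounds of order $\ln T$ under non-degeneracy conditions. To our knowledge, no horizon-independent bound was known under censored prices.

A second line of work assumes that the distribution is known. Lueker [10] and Arlotto and Xie [3] obtain logarithmic regret for knapsack problems with regular continuous distributions. For finite support, bounded regret was proved by Arlotto and Gurvich [2], Bumpensanti and Wang [5], and Vera and Banerjee [14]. We borrow three ideas from these papers. Rounding at the midpoint of an atom comes from [2]. Charging regret to disagreements with the hindsight optimum is the compensated coupling of [14], where it is combined with linear programming sensitivity. Our lower bounds exploit a rare intermediate price, as does Kleinberg's example in [2, Lemma 1].

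For unknown finite-support distributions, bounded regret without non-degeneracy is due to Xie, Ma and Xin [16]. It can be obtained with few linear programs [7] or with none [8]. These algorithms estimate the distribution from all past requests, so they cannot be run on censored data. Vera, Banerjee and Gurvich [15] consider a different kind of censoring, in which request types are visible and their rewards must be learnt.

## 3 Model Description

The market prices $X_1,\dots,X_T$ are independent, with $P(X_t=x)=p_x$ for $x\in\{1,\dots,C\}$. The agent knows $T$, an integer budget $B$, and the bound $C\ge2$, but not $p$. Some $p_x$ may be zero. At step $t$ she has residual budget $B_t$, with $B_1=B$, and places an integer bid $0\le b_t\le B_t$. If $X_t\le b_t$, she wins, observes $X_t$ and pays it. Otherwise she learns only that she lost. As in [13], we assume $B<CT$, since otherwise bidding $C$ wins everything. We write
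$$n_t=T-t+1,\qquad \rho_t=B_t/n_t,\qquad \rho=B/T .$$

Let $G^A(B,T)$ be the expected number of wins of algorithm $A$. Let $G^*(B,T)$ be that of the best online policy that knows $p$, and $G^{\mathrm{off}}(B,T)$ that of the hindsight optimum, which knows the whole price sequence. We use two notions of regret:
$$R^A=G^*-G^A,\qquad \bar R^A=G^{\mathrm{off}}-G^A .$$
The first is the one used in [13]. Since $0\le R^A\le\bar R^A$, our upper bounds on $\bar R^A$ apply to both.

For $0\le x\le C$, put
$$M_x=\sum_{y\le x}y\,p_y,\qquad v_x=\sum_{y\le x}p_y(1-p_y).$$
Here $M_x$ is the expected cost of bidding $x$, and $v_x$ measures the variability of that cost. Summing over the prices with $p_x>0$, define
$$\Psi(p,B,T)=\sum_x p_x\min\Big\{T,\ \frac{v_x}{(p_x+|\rho-M_x|)^2}\Big\},\qquad 
\Psi^*(p,T)=\sum_x\min\Big\{Tp_x,\ \frac{v_x}{p_x}\Big\}.$$
Each term of $\Psi$ is the frequency of a price multiplied by the time needed to decide whether it is worth paying. Clearly $\Psi\le\Psi^*$.

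We also study a *campaign model*, in which $B$ is a vector of budgets. There are finitely many keywords $k$, each with a known value $\nu_k>0$ and a known non-negative charge vector $a_k$. Auctions have independent *types* $j=(k,x)$, with unknown probabilities $p_j$. The keyword $k$ is seen before bidding, and the price $x$ only on winning. A win earns $\nu_j=\nu_k$ and costs $a_j=xa_k$. Regret is measured in total value.

## 4 Algorithms

We first describe the algorithm for one keyword, and then its extension to campaigns. Both use the weight
$$w(N,m)=\min\{1,(N/m)^{1/4}\},\qquad w(N,0)=1 .$$

### 4.1 The FadingMidpoint Algorithm

At any step, let $N_x$ be the number of earlier bids of at least $x$, with the convention $N_0=\infty$. Let $c_x$ be the number of earlier wins at price $x$. Our estimates are
$$\hat p_x=\frac{(c_x-3)^+}{\max\{N_x,1\}},\qquad \hat M_x=\sum_{y\le x}y\,\hat p_y. \tag{1}$$

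**Algorithm 1 (FadingMidpoint).** For $t=1,\dots,T$:

1. Compute the estimates (1).
2. If $\hat M_C\le\rho_t$, set $b=C$ and go to line 5.
3. Let $\theta$ be the least price with $\hat M_\theta>\rho_t$, and let $m=\min\{n_t,N_{\theta-1}\}$.
4. Set $b=\theta$ if $\rho_t\ge\hat M_{\theta-1}+\frac12w(N_\theta,m)\,\theta\hat p_\theta$, and $b=\theta-1$ otherwise.
5. Bid $b_t=\min\{b,B_t\}$ and update the counts.

With $w=1$ and exact probabilities, line 4 is the midpoint rule of [2]. The weight $w$ handles censoring. While the agent keeps bidding $\theta-1$, the surplus required to try $\theta$ fades like $m^{-1/4}$. A real surplus therefore triggers new observations of $\theta$. Statistical noise, which is of order $m^{-1/2}$, rarely does. Subtracting three from each count prevents a few lucky sightings of a rare price from delaying this correction for too long.

### 4.2 The MultiFade Algorithm

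For campaigns we use the linear program
$$\mathrm{LP}(q,\beta):\qquad \max\sum_j\nu_jf_j\quad\text{s.t.}\quad\sum_ja_jf_j\le\beta,\quad 0\le f\le q .$$
It always has an optimal solution that fills the prices of each keyword in increasing order, since moving mass to a cheaper price keeps the value and frees budget. We rely on the following standard sensitivity result.

**Proposition 1 (special case of Theorem 2.4 from [11])** *There is $\kappa\ge1$, depending only on the vectors $a_j$ and the values $\nu_j$, with the following property. For all non-negative $q,q',\beta,\beta'$, every optimal solution of $\mathrm{LP}(q,\beta)$ is within $\ell_\infty$-distance $\kappa\|(q,\beta)-(q',\beta')\|_\infty$ of an optimal solution of $\mathrm{LP}(q',\beta')$.*

At step $t$, let $C_k$ be the largest $x\in\{0,\dots,C\}$ with $xa_k\le B_t$. A type $(k,x)$ is *active* if $x\le C_k$. The algorithm prepares a bid for every keyword before the auction arrives, and $(k,x)$ is *covered* if the bid prepared for $k$ is at least $x$. Let $N_j$ count the earlier steps at which $j$ was covered, whichever keyword arrived. Let $c_j$ count the wins of type $j$.

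**Algorithm 2 (MultiFade).** For $t=1,\dots,T$:

1. Compute $\hat p_j$ as in (1) for active types, and set $\hat p_j=0$ for the others.
2. Find an optimal solution $\hat f$ of $\mathrm{LP}(\hat p,\rho_t)$ that fills prices in increasing order.
3. For each $k$, let $\theta_k$ be the least $x$ with $\hat f_{k,x}<\hat p_{k,x}$, or $C_k+1$ if there is none.
4. Call an active type $j=(k,x)$ *core* if $x<\theta_k$, or if $x=\theta_k$ and $\hat f_j\ge\hat p_j/2$. Let $m$ be the minimum of $n_t$ and the counts $N_j$ of the core types.
5. For each $k$, prepare the bid $\theta_k$ if $j=(k,\theta_k)$ is active and $\hat f_j\ge\frac12w(N_j,m)\hat p_j$. Otherwise prepare $\theta_k-1$.
6. Place the bid prepared for the arriving keyword and update the counts.

## 5 Performance Analysis

Throughout, $K$ denotes a factor bounded by a fixed polynomial in $C$, and $a\lesssim b$ means $a\le Kb$. In particular, $K$ never depends on $p$, $B$ or $T$. Our main result is the following.

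**Theorem 2** *For every $p$, $B$ and $T$, the regret of* FadingMidpoint *satisfies*
$$R\le\bar R\le K\,\big(1+\Psi(p,B,T)\big).$$

The theorem has three simpler consequences.

**Corollary 3** *For* FadingMidpoint *and every $p$ and $T$:*

1. *$\bar R\lesssim1+\Psi^*(p,T)\lesssim\min\{1/p_{\min},\sqrt T\}$ for every $B$;*
2. *$\bar R\lesssim1+\sqrt B$ for every $B$;*
3. *the average of $\bar R$ over $B\in\{0,\dots,CT-1\}$ is at most $K$.*

Part 1 replaces the $\sqrt T$ growth in [13] by a constant. It includes the degenerate budgets, for which $\rho=M_x$ for some $x$. Part 3 says that at a typical budget the constant does not even depend on the distribution. The realised regret against hindsight is non-negative, so Markov's inequality turns each bound into one that holds with probability $1-\beta$, at the cost of a factor $1/\beta$.

We next show that Theorem 2 cannot be improved, apart from $K$. All three lower bounds hold even for randomised algorithms that observe every past price.

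**Theorem 4** *For every $p$, $B$ and $T$, there are distributions $p^+$ and $p^-$ with*
$$\tfrac12p\le p^\pm\le\tfrac32p,\qquad \Psi(p^\pm,B,T)\le K\,\Psi(p,B,T),$$
*such that every algorithm has $\bar R\ge\Psi(p,B,T)/K-1$ under at least one of them.*

Thus an algorithm designed for just these two distributions cannot improve on the order of regret that FadingMidpoint attains on the pair. If we take the worst case over budgets and horizons, even exact knowledge of $p$ does not help.

**Theorem 5** *For every $p$ and $T$, there are $T'\le T$ and $B$ with*
$$G^{\mathrm{off}}(B,T')-G^*(B,T')\ge\Psi^*(p,T)/K-1 .$$

Theorems 4 and 5 concern the hindsight benchmark. The next result shows that the rate $\min\{1/p_{\min},\sqrt T\}$ is also optimal for the weaker benchmark of [13].

**Theorem 6** *Let $C=3$, let $T$ be even, and let $B=T/2$ and $0<\gamma\le1/3$. For every algorithm there is a distribution with $p_{\min}\ge\gamma$ under which $R\ge\min\{1/\gamma,\sqrt T\}/K-1$.*

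Finally, bounded regret is not special to one keyword or one budget.

**Theorem 7** *In the campaign model,* MultiFade *has $\bar R\le K'/p_{\min}$ for every budget vector and horizon, where $K'$ depends only on $C$ and the keywords' values and charge vectors.*

With $C=1$, the campaign model is the uncensored accept-or-reject problem studied in [7]. Theorem 7 therefore extends bounded regret for that problem to censored observations. By Theorem 6, its dependence on $p_{\min}$ is optimal.

## 6 Conclusions

In the model of [1, 13], censoring does not force regret to grow with the horizon. FadingMidpoint has bounded regret at every budget, and its dependence on the distribution, the budget and the horizon is optimal up to a factor polynomial in $C$. The same mechanism gives bounded regret for campaigns with several budgets.

Our results are theoretical, and we have not tested the algorithms on bidding data. We have not optimised the polynomial in $C$, whose degree in our proof is high, so the bounds do not extend to continuous prices by discretisation. The best dependence on $C$ remains open, as does a version of Theorem 4 for the benchmark $G^*$.

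## Appendix A: Accuracy of the Estimates

We use the maximal form of Bernstein's inequality (see [12]). For independent centred variables bounded by 1 in absolute value and with total variance $V$, the probability that some partial sum has absolute value at least $s$ is at most $2\exp(-s^2/(2V+2s/3))$.

**Lemma 8** *Let $c(k)$ be the partial sums of independent Bernoulli($q$) variables, let $\hat q(k)=(c(k)-3)^+/k$, and let $0<\delta\le1$. There is a random integer $\ell\ge1$, with $\mathbb E\ell=O((q(1-q)+\delta)/\delta^2)$, such that:*

*(a) $|c(k)/k-q|+3/k\le\delta(\ell/k)^{1/4}$ for all $k\ge\ell$;*

*(b) $w(k,m)\,\hat q(k)\le\frac32(q+\delta)$ for all $k\ge1$ and $m\ge\ell$.*

*Both properties persist if $\ell$ is increased.*

*Proof.* Persistence is immediate, so we may treat (a) and (b) separately. Put $\tau=(q(1-q)+\delta)/\delta^2\ge1/\delta$.

Suppose that (a) fails for $\ell=j\ge6\tau$. For $k\ge j$ we have $3/k\le\frac\delta2(j/k)^{1/4}$. Hence, for some $i\ge0$,
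$$\max_{k\le2^{i+1}j}|c(k)-kq|>\tfrac12\delta j\,2^{3i/4}.$$
This has probability at most $2\exp(-2^{i/2}j/(16\tau))$. Summing over $i$ and $j$ shows that the least $\ell$ satisfying (a) has mean $O(\tau)$.

For (b), put $\bar q=q+\delta$ and
$$U=\sup\{k(\hat q(k)/\bar q)^4:\ \hat q(k)>\tfrac32\bar q\},\qquad\sup\emptyset=0 .$$
The inequality in (b) holds whenever $m\ge U$. Let $\mu_i=2^i\bar q$ and $Y_i=((c(2^{i+1})-3)^+)^4$. Let $E_i$ be the event that $\hat q(k)>\frac32\bar q$ for some $k\in[2^i,2^{i+1})$. Then
$$\bar q\,U\le\sum_{i\ge0}\mu_i^{-3}\,Y_i\,I\{E_i\}.$$
Since $((c-3)^+)^4\le c(c-1)(c-2)(c-3)$ for integers $c\ge0$, we have $\mathbb EY_i\le(2\mu_i)^4$. The terms with $\mu_i\le1$ therefore have total mean $O(1)$. If $\mu_i>1$, then $\mathbb EY_i^2=O(\mu_i^8)$, and Bernstein's inequality gives $P(E_i)\le2e^{-\mu_i/18}$. By Cauchy–Schwarz, these terms have total mean $O(\sum_i\mu_ie^{-\mu_i/36})=O(1)$. Thus $\mathbb EU=O(1/\bar q)=O(\tau)$. ∎

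Extend the price sequence independently in both directions, with fictitious bids $C$ after step $T$. For each price $y$, consider two sequences of the indicators $I\{X_t=y\}$. The *forward* sequence runs over the steps $t\ge1$ with $b_t\ge y$. The *backward* sequence runs over $t=T,T-1,\dots$. Each is an independent Bernoulli($p_y$) sequence. For the forward one, this is because $b_t$ is determined before $X_t$. We never need independence between different sequences.

For $1\le x\le C$ and $0<\varepsilon\le1$, apply Lemma 8 with $\delta=\varepsilon/C^2$ to both sequences of every price $y\le x$. Let $L(x,\varepsilon)$ be the largest of the resulting integers. Then
$$\mathbb EL(x,\varepsilon)\lesssim(v_x+\varepsilon)/\varepsilon^2. \tag{2}$$

Write $S_t(y)=\sum_{s=t}^TX_sI\{X_s\le y\}$, and note that $N_y$ is non-increasing in $y$. With $L=L(x,\varepsilon)$, Lemma 8 gives the following at every step and for all $y\le x$:
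$$N_y\ge L\ \Longrightarrow\ |\hat M_y-M_y|\le\varepsilon(L/N_y)^{1/4}\ \text{ and }\ |\hat p_y-p_y|\le\varepsilon, \tag{3}$$
$$n_t\ge L\ \Longrightarrow\ |S_t(y)-n_tM_y|+C\le n_t\,\varepsilon(L/n_t)^{1/4}, \tag{4}$$
$$m\ge L\ \Longrightarrow\ w(N_y,m)\,y\hat p_y\le\tfrac32(yp_y+\varepsilon). \tag{5}$$
These include $y=0$, with $p_0=\hat p_0=0$. The term $C$ in (4) comes from the slack $3/k$ in Lemma 8(a). For $p_x>0$ we abbreviate $L_x=L(x,p_x/16)$.

## Appendix B: Proofs of Theorem 2 and Corollary 3

Call step $t$ *too high for $x$* if $b_t\ge x$ and $S_{t+1}(x-1)+x>B_t$. Call it *too low for $x$* if $b_t<x$ and $S_{t+1}(x)+x\le B_t$. Let $Z_x$ be the number of steps of either kind. The next lemma is the compensated coupling of [14] in our setting.

**Lemma 9** *Every algorithm satisfies $\bar R\le C\sum_xp_x\,\mathbb EZ_x$.*

*Proof.* Let $H_t(\beta)$ be the largest number of the auctions $t,\dots,T$ that can be bought with budget $\beta$. The realised regret is the sum of the losses
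$$H_t(B_t)-I\{X_t\le b_t\}-H_{t+1}(B_{t+1}).$$
Each loss is at most $C$, since removing one auction or one unit of budget lowers $H$ by at most one. Buying the cheapest auctions first is optimal, with ties broken arbitrarily. So if $X_t=x$ and the step is neither too high nor too low for $x$, some optimal selection agrees with the algorithm at $t$, and the loss is zero. Whether step $t$ is too high or too low for a fixed $x$ is independent of $X_t$. Taking expectations proves the claim. ∎

We now establish two properties of FadingMidpoint.

**Lemma 10** *At most $(C+1)L(x,\varepsilon)$ steps satisfy both $b_t<x\le B_t$ and $\rho_t\ge M_x-p_x/4+2\varepsilon$.*

*Proof.* Write $L=L(x,\varepsilon)$. At such a step line 5 does not lower the bid, so $b_t=b$ and $\theta\in\{b,b+1\}$. In either case, with $m'=\min\{n_t,N_b\}$,
$$\rho_t<\hat M_b+\tfrac12w(N_{b+1},m')(b+1)\hat p_{b+1}.$$
If $m'\ge L$, then (3) and (5) give
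$$\rho_t<M_b+\tfrac34(b+1)p_{b+1}+2\varepsilon\le M_x-p_x/4+2\varepsilon,$$
a contradiction. Hence $n_t<L$ or $N_b<L$. The first holds at fewer than $L$ steps. For each $b\ge1$, the second holds at no more than $L$ steps with bid $b$, because every such step increases $N_b$. ∎

**Lemma 11** *Suppose that $p_x>0$, $b_t\ge x$ and $N_x\ge L_x$. Then, with $w=w(N_x,\min\{n_t,N_{x-1}\})$,*
$$\rho_t\ge M_{x-1}+wp_x/4 .$$
*If moreover $b_t>x$, then $\rho_t\ge M_x-p_x/16$.*

*Proof.* A bid of at least $x$ requires $\rho_t\ge\hat M_{x-1}+\frac12wx\hat p_x$. Since $L_x\le N_x\le N_{x-1}$, we have $(L_x/N_{x-1})^{1/4}\le w$. So (3) gives $\hat M_{x-1}\ge M_{x-1}-wp_x/16$ and $\hat p_x\ge15p_x/16$, which proves the first claim. A bid above $x$ requires $\rho_t\ge\hat M_x$, and (3) gives the second. ∎

*Proof of Theorem 2.* Fix $x$ with $p_x>0$, and let $d=|\rho-M_x|$. We will show that
$$p_x\,\mathbb EZ_x\lesssim1+\frac{p_xv_x}{(p_x+d)^2}. \tag{6}$$
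Since also $Z_x\le T$, the theorem then follows from Lemma 9.

**Step 1: a bound for every budget.** Consider a step with $n_t\ge L_x$. Suppose that $b_t\ge x$ and $N_x\ge L_x$. The weight in Lemma 11 satisfies $w\ge(L_x/n_t)^{1/4}$. By (4) and that lemma,
$$S_{t+1}(x-1)+x\le n_t(M_{x-1}+wp_x/16)\le B_t,$$
so the step is not too high. At most $L_x$ steps have $b_t\ge x$ and $N_x<L_x$.

If the step is too low, then $B_t\ge x$ and $B_t\ge S_t(x)$. By (4), $\rho_t\ge M_x-p_x/16$, so Lemma 10 applies with $\varepsilon=p_x/16$.

Altogether $Z_x\le(C+3)L_x$. By (2), this proves (6) when $d\le2Cp_x$.

From now on, assume $d>2Cp_x$. It suffices to prove
$$\mathbb EZ_x\lesssim(v_x+d)/d^2. \tag{7}$$
Call a price $z$ *heavy* if $p_z\ge d/(4C^2)$. The other prices together contribute less than $d/4$ to any $M_y$. Put $\varepsilon=d/(512C^3)$, so that heavy prices have $p_z\ge128C\varepsilon$. The idea is that a heavy price keeps $\rho_t$ away from $M_x$ until close to the end.

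We will also use the following fact. If membership of $t$ in a set of steps is determined before $X_t$, then the expected number of its steps with $X_t=y$ is $p_y$ times its expected size.

**Step 2: the case $\rho<M_x$.** Here $M_{x-1}>\rho+d/2$. So there is a largest heavy price $z<x$, and $M_z>\rho+d/4$. Put $r=M_z-4\varepsilon$, so that $r\ge\max\{\rho,\varepsilon\}$. Let $Q$ be the total price of the lost auctions with $X_t\le\min\{z,B_t\}$ and $\rho_t>r$.

For $y\le z$, set $\varepsilon_y=(p_y+\varepsilon)/16$. Then
$$r-(M_y-p_y/4)\ge(p_y+p_z)/8-4\varepsilon\ge2\varepsilon_y .$$
Lemma 10, applied to $y$ and $\varepsilon_y$, together with (2) gives
$$\mathbb EQ\lesssim\sum_{y\le z}p_y\frac{v_x+\varepsilon_y}{\varepsilon_y^2}\lesssim\frac{v_x+d}{d}.$$

Let $L=L(x,\varepsilon)$, and take a step $t$ with $n_t\ge\max\{L,Q/\varepsilon\}$. Let $s\le t$ be the last step with $\rho_s\le r$. It exists because $\rho\le r$. For $s<u\le t$, we have $B_u>n_u\varepsilon\ge C$ by (4). The quantity $D_u=B_u-S_u(z)$ increases only when an auction of price at most $z$ is lost, and then by that price. By (4), $D_s\le-3n_s\varepsilon-C$. Therefore
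$$D_t\le D_s+C+Q\le-2n_t\varepsilon .$$

It follows that $B_t<S_t(z)\le S_{t+1}(x)+x$, so the step is not too low for $x$. It also follows, by (4), that $\rho_t<M_z-\varepsilon$. A bid $b_t\ge x$ requires $\hat M_z\le\rho_t$, which by (3) forces $N_z<L$. There are at most $L$ such bids. Hence $Z_x\le2L+Q/\varepsilon$, which gives (7).

**Step 3: the case $\rho>M_x$.** Let $z$ be the least heavy price above $x$, or $C+1$ if there is none. Then $M_{z-1}<M_x+d/4$ and $v_{z-1}\le v_x+d$. Put $r=M_{z-1}+6\varepsilon\le\rho$. If $z=C+1$, put $Q=0$. Otherwise, let $Q$ be $2Cp_zL_z$ plus the total price of the wins with $X_t>z$ and $\rho_t<r$.

To bound $\mathbb EQ$, take $y>z$, and let $y^*$ be a most probable price in $[z,y]$. We claim that every step with $b_t\ge y$ and $\rho_t<r$ has $N_{y^*}<L_{y^*}$. Otherwise Lemma 11 would give $\rho_t\ge M_z-p_z/16>r$ if $y^*=z$, and $\rho_t\ge M_{y^*-1}\ge M_z>r$ if $y^*>z$. So there are at most $L_{y^*}$ such steps. Since $y^*$ is heavy and $v_{y^*}\le v_x+d+Cp_{y^*}$,
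$$p_y\,\mathbb EL_{y^*}\lesssim\frac{v_{y^*}+p_{y^*}}{p_{y^*}}\lesssim\frac{v_x+d}{d}.$$
The same estimate holds for $p_z\mathbb EL_z$. Thus $\mathbb EQ\lesssim(v_x+d)/d$.

Let $L=L(z-1,\varepsilon)$, and take a step $t$ with $n_t\ge\max\{L,Q/\varepsilon\}$. Let $s\le t$ be the last step with $\rho_s\ge r$.

If $z\le C$, we must also bound the spending at price $z$ during the steps $s<u<t$. Put $\eta=24\varepsilon/p_z\le1/(5C)$. If such a step has $b_u\ge z$ and $N_z\ge L_z$, then Lemma 11 and $\rho_u<r$ give $w<\eta$, and hence $N_z<\eta^4n_s$. All these wins at price $z$ therefore lie among the first $\max\{L_z,\lceil\eta^4n_s\rceil\}$ terms of the forward sequence of $z$. By Lemma 8(a), their total price is at most
$$2Cp_z(L_z+\eta^4n_s)=2Cp_zL_z+48C\eta^3\varepsilon n_s\le2Cp_zL_z+\varepsilon n_s .$$

The quantity $D_u=B_u-S_u(z-1)$ decreases only on wins of price at least $z$, and then by that price. By (4), $D_s\ge5n_s\varepsilon+C$. Therefore
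$$D_t\ge D_s-C-\varepsilon n_s-Q\ge3n_t\varepsilon .$$
So $B_t\ge S_t(z-1)+C$, and the step is not too high for $x$. By (4) we also have $\rho_t\ge M_x+2\varepsilon$. By Lemma 10, at most $(C+1)L$ such steps are too low for $x$. Hence $Z_x\le(C+2)L+Q/\varepsilon$, which gives (7). ∎

*Proof of Corollary 3.* Each term of $\Psi^*$ is at most $1/p_{\min}$ and at most $\sqrt{Tv_x}\le\sqrt T$. This proves part 1.

For part 2, note that $v_x\le M_x$. If $M_x\le2\rho$, the term of $x$ in $\Psi$ is at most $\sqrt{Tv_x}\le\sqrt{2B}$. Otherwise $(p_x+|\rho-M_x|)^2\ge2p_xM_x$, and the term is at most $1/2$.

For part 3, a sum of a non-negative unimodal function over integers is at most its maximum plus its integral. Hence
$$\sum_B\min\{T,(p_x+|B/T-M_x|)^{-2}\}\le T+2T/p_x,$$
and the average of $\Psi$ is at most 3. ∎

## Appendix C: Proofs of Theorems 4–6

**Lemma 12** *Suppose that an algorithm wins $W^+$ and loses $W^-$ auctions of price $x$. If $S_1(x-1)>B$, its realised regret against hindsight is at least $W^+/C-1$. If $S_1(x)\le B$, it is at least $W^-/C-1$.*

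*Proof.* Let $\theta$ be the least price with $S_1(\theta)>B$, or $\infty$ if there is none. The fractional hindsight optimum equals $B/\theta+\sum_t(1-X_t/\theta)^+$, and it exceeds the integer optimum by at most one. The algorithm wins at most $B/\theta+\sum_{t\text{ won}}(1-X_t/\theta)$ auctions. In the first case $\theta<x$, and each win at price $x$ contributes $x/\theta-1\ge1/C$ to the difference. In the second case $\theta>x$, and each loss at price $x$ contributes $1-x/\theta\ge1/C$. All other contributions are non-negative. ∎

In the next two proofs, $\psi$ is the largest term of $\Psi$ or $\Psi^*$, respectively, and $x$ is its price. We may assume that $\psi$ exceeds any fixed polynomial in $C$, since otherwise the claims are trivial (take $p^\pm=p$).

Put $Y(y)=yI\{y<x\}$ and $\sigma^2=\operatorname{Var}Y(X_1)$. Since $Y$ is integer-valued,
$$2\sigma^2\ge P\big(Y(X_1)\ne Y(X_2)\big)\ge v_{x-1}.$$
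Also $v_x\ge\psi p_x\ge2p_x$, so $v_{x-1}\ge v_x/2$. Hence $\sigma^2\ge v_x/4\ge\psi p_x/4$.

*Proof of Theorem 4.* We use Le Cam's two-point method. Put $d=p_x+|\rho-M_x|$ and $h=8Cd+40\sigma/\sqrt T$. From $\psi\le v_x/d$ and $\psi\le Tp_x$, we get $\sigma^2\ge\psi d/4$ and $\sigma\sqrt T\ge\psi/2$. So $h/\sigma^2=O(C/\psi)$. For $|s|\le2h$, the formula
$$p^s_y=p_y\big(1+s\,(Y(y)-M_{x-1})/\sigma^2\big)$$
therefore defines a distribution between $\frac12p$ and $\frac32p$. It satisfies $v^s_y\le\frac94v_y$ and $M^s_{x-1}=M_{x-1}+s$.

Each $M_y^s$ is affine in $s$. So the set of $s$ with $|\rho-M^s_y|<|\rho-M_y|/(20C)$ is either empty or an interval with endpoints $s_y(1\pm\frac1{20C})$, for some $s_y$. If it meets $[-2h,2h]$, then $|s_y|\le4h$, and its length is at most $2h/(5C)$. We can thus choose $s^+\in[h,2h]$ and $s^-\in[-2h,-h]$ outside all these sets. The corresponding distributions satisfy $\Psi(p^\pm,B,T)\lesssim\Psi(p,B,T)$, term by term.

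Since $|\rho-M_{x-1}|\le Cd$, we have $M^+_{x-1}\ge\rho+h/2$ and $M^-_x\le\rho-h/2$. Under either distribution, the summands of $S_1(x-1)$ and $S_1(x)$ have variance at most $3\sigma^2+3C^2p_x\le4\sigma^2$. By Chebyshev's inequality,
$$P^+(S_1(x-1)>B)\ge0.99,\qquad P^-(S_1(x)\le B)\ge0.99 .$$

Let $t_0=\lfloor\sigma^2/(256h^2)\rfloor\le T$, and note that $t_0p_x\gtrsim\psi$. We have $\mathrm{KL}(p^s\|p)\le\chi^2(p^s\|p)=s^2/\sigma^2$. By Pinsker's inequality, the laws of the first $t_0$ prices under $p^+$ and $p^-$ are within total variation distance $1/4$.

Let $E$ be the event that the algorithm wins at least half of the auctions of price $x$ among the first $t_0$. Then $P^+(E)+P^-(E^c)\ge3/4$. Under either distribution, there are at least $t_0p_x/4$ such auctions with probability at least $0.99$. By Lemma 12, under one of the two distributions the realised regret is at least $t_0p_x/(8C)-1$ with probability at least $1/3$. It is never negative, so the theorem follows. ∎

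*Proof of Theorem 5.* Put $k=\lfloor\min\{T/2,\sigma^2/(Cp_x)^2\}\rfloor$, $T'=2k$ and $B=\lfloor2kM_{x-1}\rfloor$. Then $kp_x\gtrsim\psi$ and $\sigma\sqrt k\ge Ckp_x$.

By Chebyshev's inequality, with probability at least $1/2$ the first $k$ prices have two properties. They contain between $kp_x/2$ and $2kp_x$ copies of $x$, and their sum of $Y$ is within $2\sigma\sqrt k$ of its mean. Condition on such a first half, and on the policy's decisions during it.

The Berry–Esseen error for the sum of $Y$ over the second half is $O(C/(\sigma\sqrt k))$, which we may take to be below any absolute constant. So each of the following events has probability at least an absolute positive constant:

- This sum exceeds its mean by more than $2\sigma\sqrt k$. Then $S_1(x-1)>B$.
- This sum is at least $7\sigma\sqrt k$ below its mean, and the second half has at most $2kp_x$ copies of $x$. Then $S_1(x)\le2kM_{x-1}-5\sigma\sqrt k+4Ckp_x\le B$.

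In the first half the policy either won or lost at least $kp_x/4$ auctions of price $x$. In both cases, Lemma 12 gives expected regret $\Omega(kp_x/C)-1$. This applies to every online policy, including the optimal one for $p$. ∎

*Proof of Theorem 6.* Put $g=\max\{\gamma,T^{-1/2}\}$ and $\Delta=Jg$, where $J$ is a large absolute constant. Thus $T\Delta^2\ge J^2$. We may assume that $g$ is small in terms of $J$, since otherwise the claim is trivial. The implied constants below do not depend on $J$. Define
$$p_2^\pm=g,\qquad p_1^+=\tfrac12+\Delta,\qquad p_1^-=\tfrac12-2g-\Delta,$$
with the remaining mass at price 3. Then $M_1^+=\frac12+\Delta$ and $M_2^-=\frac12-\Delta$.

Repeat the testing argument of Theorem 4 with $x=2$ and with $t_0$ a small constant multiple of $\Delta^{-2}$. Under one of the two distributions, it gives $\bar R\ge\Omega(1/(J^2g))-1$. It remains to show that under both,
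$$G^{\mathrm{off}}-G^*=O\big(1+e^{-\Omega(J^2)}/g\big). \tag{8}$$
Subtracting (8) and choosing $J$ large then proves the theorem.

Under $p^+$, bid 1 while the budget lasts. The regret is at most $\mathbb E(B-S_1(1))^+$. Integrating Hoeffding's inequality bounds this by $e^{-2T\Delta^2}/(4\Delta)$.

Under $p^-$, bid $\min\{2,B_t\}$ until $n=\lceil\Delta T\rceil$ steps remain, and then start FadingMidpoint afresh. (If the residual budget is at least $3n$, bid 3 instead.) We bound the losses of the first phase as in Lemma 9. Only two kinds of error can occur.

- A step that is too high for 2 requires $S_1(2)+2>B$. By Hoeffding's inequality, these steps contribute $O(gTe^{-\Omega(T\Delta^2)})$.
- A step that is too low for 3 requires $\sum_{s<t}X_sI\{X_s\le2\}+S_t(3)\le B$. The left side has mean $B-\Delta T+3p_3^-n_t\ge B+n_t/2$. These steps contribute $O(\sum_{i>n}e^{-i^2/(8T)})=O(e^{-T\Delta^2/8}/\Delta)$.

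At the switch, the residual budget lies in $[1.3n,1.6n]$, except with probability $2e^{-\Omega(T\Delta^2)}$. In that range the remaining instance has $\Psi=O(1)$, and it always has $\Psi=O(1+gn)$. By Theorem 2, the second phase contributes $O(1+gTe^{-\Omega(T\Delta^2)})$.

Finally, $gTe^{-\Omega(T\Delta^2)}=O(e^{-\Omega(J^2)}/g)$, because $gT\le T\Delta^2/g$ and $T\Delta^2\ge J^2$. This proves (8). ∎

## Appendix D: Proof of Theorem 7

Here implied constants may depend on $C$ and on the keywords' values and charge vectors.

**Reduction to counting steps.** Let $V_t$ be the optimal value of the linear program with budget $B_t$, in which the upper bound of each active type is its number of arrivals in $t,\dots,T$, and the other upper bounds are zero. Then $V_1$ is at least the hindsight optimum, and $V_{T+1}=0$.

We pass from $V_t$ to $V_{t+1}$ by first processing auction $t$, and then deleting the newly inactive types. A newly inactive type has $f_j<1$ in every feasible solution, and each type is deleted only once. So all deletions together cost $O(1)$.

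By Proposition 1, processing an auction loses $O(1)$ beyond the value earned. It loses nothing if its type is inactive. It also loses nothing if it is won and some optimal solution takes at least one unit of its type, or if it is lost and some optimal solution leaves at least one unit of its type.

Fix $j$ with $p_j>0$. Call step $t$ *unsafe for $j$* if none of these three conditions would hold were the type at $t$ replaced by $j$. This event is independent of the actual type at $t$. If $Z_j$ counts the unsafe steps, then
$$\bar R=O\Big(1+\sum_jp_j\,\mathbb EZ_j\Big). \tag{9}$$

**Good steps.** Each type has a forward sequence, over the steps at which it is covered, and a backward sequence, as in Appendix A. Apply Lemma 8 to all of them with tolerance $\delta=p_j/(100\kappa)$. For each type $i$ with $p_i>0$, also apply it to both of its sequences with tolerance $p_i/10$. Let $L$ be the largest of the resulting integers. Then $L\ge3/\delta$ and
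$$\mathbb EL=O(1/p_j^2+1/p_{\min}).$$

Call a step *good* if $n_t\ge L$ and every covered type $i$ has $N_i\ge L$. Covering a type increases its count, so only $O(L)$ steps are not good. We show that no good step is unsafe for $j$. We may assume that $j$ is active.

Core types are covered, so at a good step $L\le m\le n_t$. Put $\xi=(L/m)^{1/4}\le1$. Let $q$ be the vector of type frequencies over $t,\dots,T$, with the type at $t$ replaced by $j$ and the inactive coordinates set to zero. The replacement changes each frequency by at most $1/n_t$, which the slack in Lemma 8(a) absorbs. Hence $|q_i-\hat p_i|\le2\delta\xi$ for core types, and $q_i\ge0.9p_i$ for active types.

Every active non-core type $i$ satisfies
$$\hat f_i\le0.825\,p_i\le q_i. \tag{10}$$
This is clear if $\hat f_i=0$. Otherwise $i=(k,\theta_k)$ for some $k$, and $p_i>0$. If $i$ is covered, then $\hat f_i<\hat p_i/2\le0.55p_i$. If it is not, then $\hat f_i<\frac12w(N_i,m)\hat p_i\le0.825p_i$, by Lemma 8(b).

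**Comparison with hindsight.** Let $\lambda\ge0$ be optimal budget multipliers for $\mathrm{LP}(\hat p,\rho_t)$. At an active type $(k,\theta_k)$ the upper bound is slack, so $\nu_k\le\theta_k\,\lambda\cdot a_k$. The same inequality holds at all higher prices. Thus the upper bounds of the active non-core types can be given zero multipliers.

By (10) and complementary slackness, $\hat f$ remains optimal when those upper bounds are changed to $q_i$. The resulting program differs from $\mathrm{LP}(q,\rho_t)$ only in the core coordinates. By Proposition 1, the latter has an optimal solution $f^*$ with
$$\|f^*-\hat f\|_\infty\le2\kappa\delta\xi=p_j\xi/50 .$$
Note that $n_tf^*$ is optimal for the program that defines $V_t$ after the replacement.

If $j$ is covered, then $N_j\ge L$, so $\hat f_j\ge\frac12w(N_j,m)\hat p_j\ge0.45p_j\xi$. Since $n_t\xi\ge L$, we get $n_tf_j^*\ge0.4p_jL\ge1$. If $j$ is not covered, then (10) gives $n_t(q_j-f_j^*)\ge0.05p_jL\ge1$. In neither case is the step unsafe.

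Therefore $\mathbb EZ_j=O(1/p_j^2+1/p_{\min})$, and (9) gives $\bar R=O(1/p_{\min})$. ∎
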